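# Discount-Free and Sup-Norm Error Bounds for Projected Weighted Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study policy evaluation by the projected weighted Bellman equations of Yu and Bertsekas, which allow state-dependent weights and semi-norm projection. Under a balance condition on the projection weights, we show that the solution lies in a polytope determined by the cost vector and the approximation subspace alone. No smaller closed convex set has this property. For every norm and subspace, this gives the exact worst-case approximation factor, which is finite uniformly over transition matrices, discount factors and weights. The balance condition holds for standard TD(λ), and restarting the simulation enforces it for arbitrary state-dependent weights.

We also obtain two sharp sup-norm results. For aggregation into $d$ sets with discount factor $\beta$, the classical factor $1/(1-\beta)$ improves to exactly $(1-\beta^d)/(1-\beta)$. For $d\ge2$ arbitrary features and lookahead $L$, the best worst-case factor is of order $\sqrt{d/((1-\beta)L)}$, and a model-free scheme attains it.

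**Contents:** 1 Overview · 2 Main Ideas · 3 Choices of Weights with Simulation · 4 Approximation by State Aggregation · 5 Applications in Other Problems · 6 Discussion · References · Appendices

## 1 Overview

A common way to approximate the cost vector $x^*$ of a policy in a Markov decision process (MDP) is to project a Bellman equation onto a low-dimensional subspace $S$. Temporal difference (TD) methods and state aggregation are of this kind [Sut88, TV96, TV97]. The solution $\bar x$ can be much farther from $x^*$ than the nearest point of $S$. The worst ratio of the two distances is called the approximation factor.

Yu and Bertsekas [YB12] extended this approach to Bellman mappings with state- and step-dependent weights, and to projection in a weighted semi-norm $\|\cdot\|_\xi$. Assuming a unique solution, and building on [Sch10, YB10], they described $\bar x$ as an oblique projection of $x^*$ and bounded its bias in any norm [YB12, Props. 2.1, 2.2]. The constant in that bound involves the unknown model. Their explicit bounds [YB12, Cors. 2.2, 2.3] use the contraction argument of [TV97]. For one-step mappings these diverge as $\beta\to1$, and they say little about states of small weight.

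In this paper we replace the model-dependent constant by one that depends on $S$ only, and we determine its best value. We also find the best order of sup-norm error that can be guaranteed in terms of the dimension of $S$.

Among earlier works, Mou, Pananjady and Wainwright [MPW20] showed that growth of order $(1-\beta)^{-1/2}$ is unavoidable in the $\xi$-norm when $\xi$ and $S$ vary with the problem. In the sup-norm, the factor for aggregation is $2/(1-\beta)$ [TV96]. For general normalized features, Amortila, Jiang and Szepesvári [AJS23] obtained $1+(1+\beta)/\sigma$, where $\sigma$ is the least singular value of the TD(0) matrix. Here $\sigma\le1-\beta$ whenever $S$ contains the constants. Lattimore, Szepesvári and Weisz [LSW20] obtained $1+\sqrt d$ for regression on full-length returns at an optimal design.

The closest results to our main proposition concern least squares. Weighted least-squares solutions are convex combinations of interpolants [BT90], and the corresponding projections are bounded uniformly in the weights [Ste89, Tod90]. Forsgren [For96] extended the boundedness to symmetric diagonally dominant weight matrices. This covers TD(0) for reversible chains, which solves a least-squares problem [Oll18]. General projected Bellman equations are not symmetric, and to our knowledge no such result was available for them.

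Our main contributions are as follows.

- We identify the smallest closed convex set that contains $\bar x$ for all models and weights satisfying a balance condition. This gives the exact discount-free approximation factor in every norm (Section 2.2).
- For arbitrary state-dependent weights, we give a model-free choice of $\xi$ with sup-norm factor $O\big(\sqrt{d/((1-\beta)L)}\big)$, where $L$ is the average lookahead. No choice with lookahead at most $L$ has a better worst-case order (Section 3). This is a minimax answer to the question in [YB12] of how to choose the weights.
- We find the exact error bound for hard aggregation under the balance condition (Section 4).

Section 2 states the main results, whose proofs are in Appendix A. Sections 3 and 4 treat the choice of weights and aggregation. Section 5 extends the results to undiscounted problems and optimal stopping.

## 2 Main Ideas

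Fix a policy on the states $\{1,\dots,n\}$, with transition matrix $P$, one-stage cost vector $g$ and discount factor $\beta\in[0,1)$. Its cost vector $x^*$ is the fixed point of $Tx=g+\beta Px$. Note that every vector in $\Re^n$ equals $x^*$ for some $g$.

### 2.1 Weighted Bellman Equations with Balanced Projection

For each state $i$, let $\{c_{ik}\}$ be a probability distribution on $k\in\{1,2,\dots,\infty\}$. The weighted Bellman mapping of [YB12] has components $T_i^{(\mathbf c)}=\sum_kc_{ik}T_i^k$, where $T^\infty x\equiv x^*$. Equivalently,

$$T^{(\mathbf c)}x=x^*+A(x-x^*),\qquad A_{ij}=\sum_{k<\infty}c_{ik}\beta^k(P^k)_{ij}.$$

We write $\alpha_i=\sum_jA_{ij}$, so that $\alpha_i\le\beta$.

Let $S$ have dimension $d$, with $1\le d<n$. Let the columns of $\Phi$ form a basis of $S$, and let $\phi(i)'$ be the $i$th row of $\Phi$. For a probability vector $\xi$, put $\Xi=\mathrm{diag}(\xi)$ and $\langle x,y\rangle_\xi=x'\Xi y$. The semi-norm projection $\Pi_\xi$ onto $S$ is well defined if

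$$y\in S,\quad\|y\|_\xi=0\quad\Longrightarrow\quad y=0.\tag{2.1}$$

The projected equation $x=\Pi_\xi T^{(\mathbf c)}x$ then reads

$$x\in S,\qquad\big\langle v,(I-A)(x^*-x)\big\rangle_\xi=0,\quad\forall\,v\in S.\tag{2.2}$$

The *Regularity Condition* of [YB12] requires (2.1) and a unique solution $\bar x$ of (2.2). In that case

$$\bar x=\tilde\Pi x^*,\qquad\tilde\Pi=\Phi\big(\Phi'\Xi(I-A)\Phi\big)^{-1}\Phi'\Xi(I-A).\tag{2.3}$$

The matrix $\tilde\Pi$ fixes $S$. Hence, in any norm, the approximation factor $\sup_g\|\bar x-x^*\|/\min_{y\in S}\|x^*-y\|$ equals $\|I-\tilde\Pi\|$.

**Definition 2.1** (Balance Condition)**.** *The triple $(\xi,\mathbf c,S)$ satisfies the Balance Condition if (2.1) holds and $\xi'A\le\xi'$ componentwise.*

This inequality is a familiar means of proving stability of TD methods [Sut88, BY09, SMW16]. It holds in each of the following cases.

(i) $\xi$ is invariant for $P$ and $\sum_{k<\infty}\beta^k\max_ic_{ik}\le1$. This includes all state-independent weights, which is the setting of [YB12, Cor. 2.3].

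(ii) $\mathbf c$ is arbitrary and $\xi'\propto\nu'(I-A)^{-1}$ for a distribution $\nu$. Section 3.1 obtains this $\xi$ by simulation.

(iii) $A=0$ and $\xi$ is arbitrary. This is weighted least squares.

### 2.2 Approximation Properties

**Geometric Interpretation**

Add a node $0$, with $\phi(0)=0$, and extend every $x\in\Re^n$ by $x_0=0$. A *frame* is a set $J$ of $d$ pairs $\{i,j\}\subset\{0,\dots,n\}$ whose differences $\phi(i)-\phi(j)$ are linearly independent. Let $\Pi^Jx$ be the unique $y\in S$ with

$$y_i-y_j=x_i-x_j,\qquad\forall\,\{i,j\}\in J.$$

Thus $\Pi^J$ is a linear projection onto $S$ that interpolates $d$ values or differences of values. Define the polytope

$$\mathcal K(x^*,S)=\mathrm{conv}\{\Pi^Jx^*\mid J\text{ is a frame}\}.$$

Given $x^*$ and $S$, it does not depend on $P$, $\beta$, $\mathbf c$ or $\xi$.

**Proposition 2.1** (A polytope containing $\bar x$)**.**

*(a) The Balance Condition implies the Regularity Condition and $\bar x\in\mathcal K(x^*,S)$.*

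*(b) For every $S$ and frame $J$, the matrix $\Pi^J$ is a limit of matrices $\tilde\Pi$ of TD(0) problems in which $P$ is reversible with positive entries and $\xi$ is invariant. Hence $\mathcal K(x^*,S)$ is the smallest closed convex set for which (a) holds.*

*(c) If $\xi'A\le\xi'$ fails and $S$ consists of the constant vectors, then $\bar x\notin\mathcal K(x^*,S)$ for some $g$.*

**Approximation Error Bounds**

For any norm on $\Re^n$ and its induced matrix norm, let

$$\kappa(S)=\max_J\|\Pi^J\|,\qquad K(S)=\max_J\|I-\Pi^J\|\le1+\kappa(S).$$

**Proposition 2.2.** *Under the Balance Condition,*

$$\|\bar x-\Pi_\xi x^*\|\le\kappa(S)\,\|x^*-\Pi_\xi x^*\|,\tag{2.4}$$

$$\|\bar x-x^*\|\le K(S)\,\min_{y\in S}\|x^*-y\|.\tag{2.5}$$

*For every norm and every $S$, the constant $K(S)$ is the smallest for which (2.5) holds for all $P,\beta,g,\mathbf c,\xi$ satisfying the Balance Condition.*

The bound (2.4) is that of [YB12, Prop. 2.2], with $\kappa(S)$ in place of the model-dependent factor $B(A,\xi,S)$.

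In the sup-norm, the number of states can be eliminated as well. Expand a feature vector $\phi(i)$ in the basis of differences given by a frame $J$. Let $\chi$ be the largest $\ell_1$-norm of the coefficients, over all $i$ and $J$. This number depends only on the set of distinct feature vectors.

**Corollary 2.1.** *Under the Balance Condition,*

$$\|\bar x-x^*\|_\infty\le(1+2\chi)\min_{y\in S}\|x^*-y\|_\infty.$$

*If the features are integers and $\{\phi(0),\dots,\phi(n)\}$ has Euclidean diameter $\Delta$, then $\chi\le d\Delta^d$. For binary features, $\chi\le d^{\,d/2+1}$.*

Thus on-policy TD(λ) with $d$ binary features has a sup-norm approximation factor bounded in terms of $d$ alone.

The order of this bound cannot be improved much. Alon and Vũ [AV97] constructed nonsingular $d\times d$ binary matrices whose inverses have an entry of size $d^{d/2}2^{-O(d)}$. Take as features the rows of such a matrix and the $d$ unit vectors. Interpolating the values at the first $d$ states shows that $\kappa(S)\ge d^{d/2}2^{-O(d)}$. Structured features can have far smaller constants (Section 4).

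**Example 2.1.** Let $S$ be spanned by the constants and a nonconstant feature $\psi$, such as a queue length. Every $\Pi^Jx^*$ is an affine function of $\psi$ whose slope is a chord slope $(x_i^*-x_j^*)/(\psi_i-\psi_j)$. Under the Balance Condition, the slope of $\bar x$ therefore lies between the extreme chord slopes. In particular, if the cost is nondecreasing in $\psi$, so is its approximation, whatever the dynamics. □

**Example 2.2.** The constants in Prop. 2.2 depend on the norm, so they need not stay bounded if the norm changes with the model. Let $n=2$, let $S$ be spanned by $(1,0)$, and let both rows of $P$ equal $\xi'=(\beta,1-\beta)$. For $x^*=(0,1)$, TD(0) gives $x^*-\bar x=(\beta/(1+\beta),1)$. The error ratio is $1$ in the sup-norm. In $\|\cdot\|_\xi$ it is of order $(1-\beta)^{-1/2}$, in agreement with [TV97, MPW20]. □

## 3 Choices of Weights with Simulation

For real-valued features, $\chi$ is not bounded in terms of $d$. We now ask what can be guaranteed for every $d$-dimensional subspace if $\xi$ and $\mathbf c$ are chosen well. Define the discounted lookahead of state $i$ by

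$$L_i=\sum_kc_{ik}(1+\beta+\dots+\beta^{k-1})=\frac{1-\alpha_i}{1-\beta}.$$

It equals $1/(1-\lambda\beta)$ for TD(λ).

### 3.1 A Restart Scheme

Let $\nu$ be a distribution on the states. Suppose for the moment that $c_{ik}=0$ for all $k$ beyond some finite bound.

**Restart Scheme:** (one iteration, from a starting state $i_0$)

(1) Draw $\ell$ with probability $c_{i_0\ell}$, and simulate $(i_0,\dots,i_\ell)$ under $P$.

(2) Add $\phi(i_0)\big(x_{i_0}-\sum_{k<\ell}\beta^kg_{i_k}-\beta^\ell x_{i_\ell}\big)$ to the left side of a system of equations in $x\in S$ whose right side is zero.

(3) With probability $\beta^\ell$, start the next iteration at $i_\ell$. Otherwise draw its starting state from $\nu$.

The starting states form a Markov chain with transition probabilities $A_{ij}+(1-\alpha_i)\nu_j$. Its unique invariant distribution is $\xi'\propto\nu'(I-A)^{-1}$, and

$$\xi'=\xi'A+(1-\beta)\bar L\,\nu',\qquad\bar L=\sum_i\xi_iL_i.\tag{3.1}$$

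The scheme is an instance of Algorithm I of [YB12]. By their Prop. 3.1, its averaged equations converge almost surely to (2.2) with this $\xi$ and $\mathbf c$. The vector $\xi$ is the analogue of the emphatic weighting of [SMW16, HTMM16]. Its formula and (3.1) remain valid for arbitrary $\mathbf c$.

Following [LSW20], we choose $\nu$ by the theorem of Kiefer and Wolfowitz [KW60]. It provides a distribution $\nu$, depending only on $S$, such that

$$\|y\|_\infty\le\sqrt d\,\|y\|_\nu,\qquad\forall\,y\in S.\tag{3.2}$$

**Proposition 3.1.** *Let $P$, $\beta$ and $\mathbf c$ be arbitrary, and let $\nu$ and $\xi$ satisfy (3.1)–(3.2). Then the Balance Condition holds and*

$$\|\tilde\Pi\|_\infty\le\sqrt d+\sqrt{\frac d{(1-\beta)\bar L}}\le2\sqrt{\frac d{(1-\beta)\bar L}}.$$

*The sup-norm approximation factor is at most $1+\|\tilde\Pi\|_\infty$.*

*Proof.* Put $\delta=(1-\beta)\bar L\in(0,1]$. By (3.1), $\xi'A\le\xi'$ and $\xi\ge\delta\nu$. The latter and (3.2) give (2.1).

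Let $e=x^*-\bar x$. Then $e=(x^*-\Pi_\xi x^*)+\Pi_\xi Ae$, and the two terms are $\xi$-orthogonal. By Jensen's inequality and (3.1),

$$\|\Pi_\xi Ae\|_\xi^2\le\sum_{i,j}\xi_iA_{ij}e_j^2=\|e\|_\xi^2-\delta\|e\|_\nu^2.$$

Hence $\delta\|e\|_\nu^2\le\|x^*-\Pi_\xi x^*\|_\xi^2\le\|x^*\|_\infty^2$. Using (3.2),

$$\|\bar x\|_\infty\le\sqrt d\,\big(\|x^*\|_\nu+\|e\|_\nu\big)\le\sqrt d\,(1+\delta^{-1/2})\|x^*\|_\infty.\qquad\square$$

The bound depends on the weights only through their average lookahead $\bar L$. For one-step mappings it grows like $(1-\beta)^{-1/2}$, compared with $(1-\beta)^{-1}$ for the one-step sup-norm bounds recalled in Section 1.

### 3.2 A Matching Lower Bound

In the next result, $\xi$ and $\mathbf c$ may be chosen with full knowledge of $P$ and $S$, and they need not be balanced. The proof is in Appendix B.

**Proposition 3.2.** *Let $d\ge2$, $\beta\in[0,1)$ and $1\le L\le1/(1-\beta)$. There exist $P$ and a $d$-dimensional $S$ such that*

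$$\|\tilde\Pi\|_\infty\ge\frac1{71}\sqrt{\frac d{(1-\beta)L}}$$

*for all $\xi$ and $\mathbf c$ that satisfy the Regularity Condition and $\max_iL_i\le L$.*

The approximation factor is at least $\max\{1,\|\tilde\Pi\|_\infty-1\}\ge\|\tilde\Pi\|_\infty/2$. So Props. 3.1 and 3.2 determine its minimax value up to universal constants, jointly in $d$, $\beta$ and $L$.

## 4 Approximation by State Aggregation

Let $S$ consist of the vectors that are constant on each set of a partition $E_1,\dots,E_d$. Condition (2.1) then says that each $E_m$ has positive weight. Put

$$\epsilon_m=\max_{i,j\in E_m}|x_i^*-x_j^*|,\qquad\bar\alpha=\max_i\alpha_i\le\beta,$$

and number the sets so that $\epsilon_1\ge\dots\ge\epsilon_d$. The classical bound [TV96], which holds without balance, is $\|\bar x-x^*\|_\infty\le\epsilon_1/(1-\beta)$.

**Proposition 4.1.** *Under the Balance Condition,*

$$\|\bar x-x^*\|_\infty\le\sum_{m=1}^d\bar\alpha^{\,m-1}\epsilon_m\le\frac{1-\beta^d}{1-\beta}\,\epsilon_1\le d\,\epsilon_1.\tag{4.1}$$

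*For all $d$, $\beta$ and $\epsilon_1\ge\dots\ge\epsilon_d\ge0$, the first bound is approached by TD(0) with $P$ reversible and $\xi$ invariant.*

*Proof.* Let $e=x^*-\bar x$. Its oscillation on $E_m$ is $\epsilon_m$. Let $U$ be a nonempty union of sets of the partition. Taking the indicator of $U$ as $v$ in (2.2) gives

$$\sum_{j\in U}a_je_j=\sum_{j\notin U}b_je_j,\qquad a_j=\xi_j-\sum_{i\in U}\xi_iA_{ij},\quad b_j=\sum_{i\in U}\xi_iA_{ij}.$$

The Balance Condition makes all $a_j$ nonnegative. Put $a=\sum_{j\in U}a_j$ and $b=\sum_{j\notin U}b_j$. Then

$$a-b=\sum_{i\in U}\xi_i(1-\alpha_i)\ge(1-\bar\alpha)\xi(U)>0,\qquad b\le\bar\alpha\,\xi(U).$$

Thus $(1-\bar\alpha)b\le\bar\alpha(a-b)$, that is, $b\le\bar\alpha a$. It follows that

$$\min_{j\in U}e_j\le\bar\alpha\max\big(\{0\}\cup\{e_j\mid j\notin U\}\big).\tag{4.2}$$

Start with $U=\{1,\dots,n\}$. At step $t=1,\dots,d$, remove from $U$ a set $E_{m_t}$ in which the minimum in (4.2) is attained. Let $M_t$ be the maximum of $0$ and the values of $e$ on the sets removed so far. Then $M_0=0$ and

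$$M_t\le\max\{M_{t-1},\ \epsilon_{m_t}+\bar\alpha M_{t-1}\}.$$

By induction, $M_t\le\sum_{r=1}^s\bar\alpha^{\,r-1}\epsilon_{l_r}$ for some $s\ge0$ and distinct indices $l_1,\dots,l_s\in\{m_1,\dots,m_t\}$. Every such sum is at most $\sum_m\bar\alpha^{\,m-1}\epsilon_m$. This bounds $\max_ie_i$. The same argument applies to $-e$, and (4.1) follows.

For sharpness, let $E_m=\{m^+,m^-\}$, with $x^*_{m^+}=\epsilon_m$ and $x^*_{m^-}=0$. Let $P$ exchange $m^-$ and $(m+1)^+$ for $m<d$, and let it fix $1^+$ and $d^-$. For $t>0$, the chain is reversible with respect to

$$\xi_{m^-}\propto t^m,\qquad\xi_{m^+}\propto t^{m-1}.$$

The projected equation for $E_m$ is

$$(e-\beta Pe)_{m^-}+t^{-1}(e-\beta Pe)_{m^+}=0.$$

As $t\to\infty$, these equations tend to the nonsingular system $e_{d^-}=0$ and $e_{m^-}=\beta e_{(m+1)^+}$ for $m<d$. Since $e_{m^+}=e_{m^-}+\epsilon_m$, we obtain $e_{1^+}\to\sum_m\beta^{m-1}\epsilon_m$. □

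For example, with $d=10$ and $\beta=0.999$, the bound falls from $1000\,\epsilon_1$ to less than $10\,\epsilon_1$. The case $U=\{1,\dots,n\}$ of the argument is the averaging identity behind Van Roy's performance loss bound [Van06]. The smaller sets $U$ give control of the error at every state.

## 5 Applications in Other Problems

Because Prop. 2.1(a) does not rely on a contraction modulus, it extends to other cost criteria.

**Proposition 5.1.** *In each of the following cases, the projected equation has a unique solution $\bar x$, and $\bar x\in\mathcal K(x^*,S)$.*

*(a) Total cost: $\beta=1$, $P$ is substochastic with $P^k\to0$, and the Balance Condition holds.*

*(b) Average cost: $\beta=1$, $P$ is irreducible, the average cost has been subtracted from $g$, and $x^*$ is a differential cost vector. Also, all $c_{i\infty}$ vanish, $A$ is irreducible, $\xi'A=\xi'$, and $S$ contains no nonzero constant vector. In this case only frames that avoid node $0$ are needed.*

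*(c) Optimal stopping: $\beta<1$, $x^*$ is the fixed point of $Tx=g+\beta P\min\{x,s\}$ for a vector $s$ of stopping costs, and the equation is $x=\Pi_\xi Tx$. Here $\xi$ is invariant for $P$ and satisfies (2.1).*

The proof is in Appendix A. Case (b) includes average cost TD(λ) [TV99a]. Write $\mathrm{sp}(x)=\max_ix_i-\min_ix_i$ over the states. A frame that avoids node $0$ satisfies $\|\Pi^Jx\|_\infty\le\chi\,\mathrm{sp}(x)$. Therefore

$$\mathrm{sp}(\bar x-x^*)\le(1+2\chi)\min_{y\in S}\mathrm{sp}(x^*-y).$$

Unlike the bound of [TV99a], this involves no mixing rate.

Sup-norm bounds also apply directly in approximate policy iteration. If every evaluation error is at most $\epsilon$ in the sup-norm and the improvement steps are exact, the asymptotic loss is at most $2\beta\epsilon/(1-\beta)^2$ [BT96, Prop. 6.2]. Corollary 2.1 and Props. 3.1 and 4.1 each supply such an $\epsilon$ from the largest distance between a policy's cost vector and $S$. The same restart distribution $\nu$ serves all policies.

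## 6 Discussion

Under the Balance Condition, the subspace alone limits the bias of a projected weighted Bellman equation in any fixed norm. We determined this limit exactly, and we found the minimax order of the sup-norm factor over all subspaces of a given dimension.

The results have several limitations. The discount-free constant can be very large, so the contraction bounds remain better in many instances. An invariant distribution of $P$ need not be balanced for state-dependent weights, so our hypothesis does not contain that of [YB12, Cor. 2.2]. The lower bound of Prop. 3.2 limits the lookahead at every state, and we have not proved it under a limit on the average only. Finally, we have not studied estimation variance.

## Appendices

## A Proofs for Sections 2.2 and 5

Let $A$ be any nonnegative matrix with row sums $\alpha_i\le1$ and $\xi'A\le\xi'$. Define nonnegative flows on $\{0,\dots,n\}$ by $F_{00}=0$ and, for $i,j\ge1$,

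$$F_{ij}=\xi_iA_{ij},\qquad F_{i0}=\xi_i(1-\alpha_i),\qquad F_{0j}=\xi_j-(\xi'A)_j.$$

At each node $i\ge1$, inflow and outflow both equal $\xi_i$. They therefore agree at node $0$ as well.

The following lemma is a discrete form of a classical inequality for sub-Markov operators [BS73]. We need its equality case.

**Lemma A.1.** *Suppose $e,v\in\Re^n$ satisfy*

$$e_i\ge e_j\quad\Longrightarrow\quad v_i\ge v_j,\qquad i,j\in\{0,\dots,n\}.\tag{A.1}$$

*Then $\langle v,(I-A)e\rangle_\xi\ge0$. If equality holds, then $v_i=v_j$ whenever $F_{ij}>0$.*

*Proof.* By (A.1), there is a continuous nondecreasing function $f$ with $v_i=f(e_i)$ for all nodes $i$. Let $\Psi$ be an antiderivative of $f$, and put

$$D_{ij}=\int_{e_i}^{e_j}\big(f(t)-f(e_i)\big)\,dt=\Psi(e_j)-\Psi(e_i)+v_i(e_i-e_j).$$

Then $D_{ij}\ge0$, and $D_{ij}>0$ if $v_i\ne v_j$. Conservation of flow cancels the terms in $\Psi$, so

$$\sum_{i,j=0}^nF_{ij}D_{ij}=\sum_{i,j=0}^nF_{ij}v_i(e_i-e_j)=\sum_{i=1}^n\xi_iv_i\big(e_i-(Ae)_i\big).$$

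The last equality uses $v_0=e_0=0$. Both assertions follow. □

*Proof of Prop. 2.1.* (a) Since $\alpha_i<1$, we have $F_{i0}>0$ whenever $\xi_i>0$. Lemma A.1 and (2.1) therefore give

$$v\in S,\quad(e,v)\text{ satisfies (A.1)},\quad\langle v,(I-A)e\rangle_\xi=0\quad\Longrightarrow\quad v=0.\tag{A.2}$$

Taking $v=e\in S$ shows that the homogeneous form of (2.2) has only the zero solution. Hence the Regularity Condition holds.

Now let $e=x^*-\bar x$. Consider the points of $S$ whose errors are ordered in the same way as $e$:

$$\mathcal Q=\big\{y\in S\ \big|\ (x^*-y)_i\ge(x^*-y)_j\text{ for all }i,j\in\{0,\dots,n\}\text{ with }e_i\ge e_j\big\}.$$

This polyhedron contains $\bar x$. If it were unbounded, it would contain a ray $\{\bar x-tv\mid t\ge0\}$ with $0\ne v\in S$. Letting $t\to\infty$ in its constraints would give (A.1). But then (2.2) and (A.2) would force $v=0$.

Thus $\mathcal Q$ is bounded, and $\bar x$ is a convex combination of its vertices. At a vertex $y=\Phi r$, there are $d$ active constraints with linearly independent normals $\phi(i)-\phi(j)$. Their pairs form a frame $J$, and the active constraints say exactly that $y=\Pi^Jx^*$.

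(b) Let $\eta>0$. For distinct $i,j\in\{0,\dots,n\}$, put $W_{ij}=1$ if $\{i,j\}\in J$, and $W_{ij}=\eta$ otherwise. With $Z=\sum_{i\ge1}W_{i0}$, define

$$\xi_i=\frac{W_{i0}}Z,\qquad P_{ij}=\frac{1-\beta}\beta\cdot\frac{W_{ij}}{W_{i0}}\quad(i\ne j,\ i,j\ge1).$$

Take $\beta$ close enough to $1$ that $P_{ii}=1-\sum_{j\ne i}P_{ij}$ is positive for all $i$. Then $P$ has positive entries and is reversible with respect to $\xi$. For all $v$ and $e$,

$$\langle v,(I-\beta P)e\rangle_\xi=\frac{1-\beta}Z\sum_{0\le i<j\le n}W_{ij}(v_i-v_j)(e_i-e_j).$$

So (2.2) is the system of normal equations for fitting the differences of $x^*$ with weights $W_{ij}$. At $\eta=0$ this system is nonsingular and has the solution $\Pi^Jx^*$. By continuity, $\tilde\Pi\to\Pi^J$ as $\eta\to0$. Choosing $g=(I-\beta P)x^*$ keeps $x^*$ fixed along the sequence.

(c) For the constant vectors, the frames are the single pairs $\{0,i\}$. So $\mathcal K(x^*,S)$ consists of the constants between $\min_ix_i^*$ and $\max_ix_i^*$. Put $w'=\xi'(I-A)$. Then $\sum_iw_i>0$, and $\bar x$ is the constant $w'x^*/\sum_iw_i$. If $w_j<0$ and $x^*$ is the $j$th unit vector, this constant is negative. □

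*Proof of Prop. 2.2.* Write $\bar x=\sum_J\theta_J\Pi^Jx^*$ as a convex combination. For every $y\in S$,

$$\bar x-y=\sum_J\theta_J\Pi^J(x^*-y),\qquad x^*-\bar x=\sum_J\theta_J(I-\Pi^J)(x^*-y).$$

These identities give (2.4) and (2.5). Any constant valid in (2.5) is at least $\|I-\tilde\Pi\|$ for every balanced problem. By Prop. 2.1(b), it is therefore at least $K(S)$. □

*Proof of Cor. 2.1.* If $\phi(l)=\sum_{\{i,j\}\in J}a_{ij}(\phi(i)-\phi(j))$, then $(\Pi^Jx)_l=\sum_{\{i,j\}\in J}a_{ij}(x_i-x_j)$. Hence $\|\Pi^J\|_\infty\le2\chi$.

For integer features, Cramer's rule expresses each $a_{ij}$ as a ratio of determinants. The denominator is a nonzero integer. The numerator is at most $\Delta^d$ in absolute value, by Hadamard's inequality. For binary features, $\Delta\le\sqrt d$. □

*Proof of Prop. 5.1.* (a) There exist $w>0$ and $\rho<1$ with $Pw\le\rho w$. Then $Aw\le\rho w$, so $A^k\to0$. Also, $F_{ij}>0$ implies $\xi_j>0$ for $j\ge1$. Hence every state of positive weight has a path of positive flows to node $0$, since otherwise $A$ would be stochastic on the states reachable from it. Thus (A.2) holds, and the proof of Prop. 2.1(a) applies.

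(b) Node $0$ carries no flow, so we delete it from Lemma A.1 and from the definition of $\mathcal Q$. By irreducibility, equality in the lemma forces $v$ to be constant. If $v\in S$, this gives $v=0$. The rest of the proof is unchanged.

(c) As in [TV99b], $\Pi_\xi T$ is a contraction on $S$ with respect to $\|\cdot\|_\xi$, so $\bar x$ exists and is unique. We can write $Tx^*-T\bar x=\beta P\Theta(x^*-\bar x)$, where $\Theta$ is diagonal with entries in $[0,1]$. Then $\bar x$ solves (2.2) with $A=\beta P\Theta$. This matrix is nonnegative, has row sums below $1$, and satisfies $\xi'A\le\xi'$. The proof of Prop. 2.1(a) used no other property of $A$. □

## B Proof of Proposition 3.2

Write $|\cdot|$ for the Euclidean norm on $\Re^d$. Put $\delta=(1-\beta)L$ and $h=\sqrt\delta\le1$. The assumption on the weights is that $1-\alpha_j\le\delta$ for all $j$.

### B.1 The Construction

Choose a finite set $\mathcal N$ of unit vectors with $\max_{a\in\mathcal N}a'r\ge|r|/2$ for all $r\in\Re^d$. The states are the pairs $(a,\eta)$, where $a\in\mathcal N$ and $\eta$ is one of the $2d$ signed coordinate vectors. From $(a,\eta)$ the chain moves to a uniformly chosen state of the class $C_a=\{(a,\eta')\}_{\eta'}$. The features are

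$$\phi(a,\eta)=a+h\eta.$$

Then $|\phi(j)|\le2$ for all $j$. Averaging over $\pm\eta$ shows that $\|\Phi r\|_\infty\ge|r|/2$. Since $P^k=P$, we have $A_{ij}=\alpha_i/(2d)$ within each class and $A_{ij}=0$ across classes.

Fix admissible $\xi$ and $\mathbf c$, and put

$$G=\big(\Phi'\Xi(I-A)\Phi\big)^{-1},\qquad Q=G\Phi'\Xi(I-A).$$

Thus $\tilde\Pi=\Phi Q$ and $Q\Phi=I$. For $j\in C_a$, the $j$th column of $Q$ is

$$q_j=t_j-b_a,\qquad\text{where}\quad t_j=\xi_jG\phi(j),\quad b_a=\frac1{2d}\sum_{i\in C_a}\alpha_it_i.$$

In particular,

$$\sum_{j\in C_a}q_j=\sum_{j\in C_a}(1-\alpha_j)t_j.\tag{B.1}$$

Let $N_a=\sum_{j\in C_a}|q_j|$ and $N=\sum_aN_a$. A standard Gaussian vector $z$ satisfies $\mathbb E|z'q_j|=\sqrt{2/\pi}\,|q_j|$ and $\mathbb E|z|\le\sqrt d$. Therefore

$$\|\tilde\Pi\|_\infty\ge\frac12\max_{\|x\|_\infty\le1}|Qx|=\frac12\max_{|z|=1}\sum_j|z'q_j|\ge\frac N{\sqrt{2\pi d}}.\tag{B.2}$$

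### B.2 A Lower Bound on $N$

We use a trace argument of the kind customary for projection constants. Since $G$ may be badly conditioned, we apply it to only half of the singular directions.

Let $k=\lfloor d/2\rfloor+1$, and let $\gamma>0$ be the $k$th largest singular value of $G$. Let $V$ be spanned by the first $k$ right singular vectors. Let $R$ be the orthogonal projection onto the span of the left singular vectors numbered $k,\dots,d$. Then $\operatorname{tr}R\ge d/2$, and $|RGz|\le\gamma|z|$ for all $z$.

Fix $a\in\mathcal N$, and let $D$ be the orthogonal projection onto $V\cap(G^{-1}b_a)^\perp$. Then $\operatorname{tr}D\ge\lfloor d/2\rfloor\ge d/3$, and $|Gz|\ge\gamma|Dz|$ for all $z$. For $j\in C_a$, it follows that

$$|q_j|=\big|G\big(\xi_j\phi(j)-G^{-1}b_a\big)\big|\ge\gamma\xi_j|D\phi(j)|,$$

$$|Rb_a|\le|Rt_j|+|q_j|\le2\gamma\xi_j+|q_j|.$$

Multiply the second inequality by $|D\phi(j)|$, which is at most $2$, and use the first. This gives

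$$|D\phi(j)|\,|Rb_a|\le4|q_j|.\tag{B.3}$$

For each coordinate vector $\eta$,

$$|D(a+h\eta)|+|D(a-h\eta)|\ge2h|D\eta|\ge2h|D\eta|^2.$$

Hence $\sum_{j\in C_a}|D\phi(j)|\ge2h\operatorname{tr}D\ge2hd/3$. Summing (B.3) over $C_a$ now gives $2d\,|Rb_a|\le12N_a/h$. Consequently,

$$\sum_{j\in C_a}|Rt_j|\le N_a+2d\,|Rb_a|\le\frac{13N_a}h.\tag{B.4}$$

Finally, using $Q\Phi=I$, (B.1) and (B.4),

$$\begin{aligned}
\frac d2\le\operatorname{tr}(RQ\Phi)&=\sum_j\phi(j)'Rq_j\\
&=\sum_aa'R\sum_{j\in C_a}(1-\alpha_j)t_j+h\sum_{(a,\eta)}\eta'Rq_{(a,\eta)}\\
&\le\Big(\frac{13\delta}h+h\Big)N=14\sqrt\delta\,N.
\end{aligned}$$

Together with (B.2), this yields

$$\|\tilde\Pi\|_\infty\ge\frac1{28\sqrt{2\pi}}\sqrt{\frac d\delta}\ge\frac1{71}\sqrt{\frac d{(1-\beta)L}}.\qquad\square$$
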